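# Memoryless contention resolution on a restrained channel with known traffic bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

On a $k$-restrained multiple-access channel, at most $k$ of the $n$ stations may transmit or listen in a round. Hradovich, Klonowski and Kowalski showed that adaptive protocols reach throughput $1$ with $k=2$, whereas schedules fixed in advance cannot exceed $k/n$. We ask what happens when a station never listens and remembers nothing, but may look at the length of its own queue.

Assume a global clock and known bounds $\rho$ and $b$ on the injection rate and burstiness. For every $\rho<1$ and every $b$ we construct a deterministic protocol of this kind that has bounded queues and latency with $k=2$. The queue bound is linear in $b$, but exponential in a polynomial of $n/(1-\rho)$. If rare violations of the restraint are allowed, the construction is also stable under light-tailed i.i.d. arrivals of any known mean below $1$. Even without a restraint, earlier memoryless protocols reached only a constant rate in the first setting and $\Omega(1/\log n)$ in the second.

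We also show that the best deterministic throughput for $k=1$ is exactly $2/n$, and that rules monotone in the queue length have throughput $\Theta(\min\{1,k^2/n\})$. A memoryless protocol that obeys the restraint for every burstiness cannot exceed $k/n$.

## 1 Introduction

Devices that share a medium often share a power supply as well, which limits how many of them can be active at once. Hradovich, Klonowski and Kowalski [1] modelled this by the $k$-restrained channel. Their 12-O'clock protocol is stable at injection rate $1$ with $k=2$. Its stations listen, exchange control bits and maintain a common list. At the other extreme, acknowledgment-based protocols, which follow fixed schedules, have throughput at most $k/n$.

It is tempting to attribute this gap to listening and memory. However, a fixed schedule also ignores a third resource, the number of packets in the station's own buffer. Reading this number takes no channel access and no extra storage. How much of the gap does it close?

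**Our contribution.** We call a protocol *queue-based* if a station decides whether to transmit from its name, the round number and its current queue length alone. When $\rho$ and $b$ are known, such protocols handle every rate below $1$ with restraint $2$. They do so by using the queue length as a memory, although the adversary can write to it too.

| Protocols | Restraint | Throughput | Where |
|---|---|---|---|
| Fixed schedules | $k$ | at most $k/n$ | [1] |
| Queue-based, $b$ unknown | $k$ | at most $k/n$ | Theorem 4.1 |
| All deterministic, $\rho,b$ known | $1$ | $2/n$ | Corollary 4.3 |
| Monotone queue-based, $\rho,b$ known | $k$ | $\Theta(\min\{1,k^2/n\})$ | Corollary 4.3 |
| **Queue-based, $\rho,b$ known** | **2** | **every $\rho<1$** | Theorem 3.6 |

Thus the second active station, the non-monotone rule and the bound on burstiness are all necessary. The main theorem concerns feasibility: its queue bound is far larger than the $O(n^2+b)$ of [1].

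### 1.1 Previous and related work

Adversarial injections on a shared channel were first studied by Bender et al. [2] and Chlebus et al. [3]. Chlebus et al. [4] achieved stability at rate $1$ and showed that it requires control bits. The restraint appears under the name *energy cap* in [5], where the bound $k/n$ is proved for routing algorithms whose wake-up rounds are fixed in advance. Besides the protocols mentioned above, [1] gives a protocol without control bits for each $\rho<1$. It has restraint $3$ and uses listening, collision detection, sender names and memory.

The closest work is by Garncarek, Jurdziński and Kowalski, who studied queue-based protocols on the unrestrained channel under the name *local memoryless policies*. In [6] they showed that stations which see only their own queues can handle every $\rho<1$ if they have memory. Without memory, a policy that must work for every burstiness is limited to rate $O(1/\log n)$. In [7] they gave a memoryless policy that is adversarially and stochastically stable at rate $\Omega(1/\log n)$. Using selectors with thresholds, they also reached a constant rate for bounded burstiness. Theorem 3.6 and Corollary 3.7 raise the bounded-burstiness rate and the stochastic rate to any value below $1$. To our knowledge, both statements are new even without a restraint.

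Throughput-optimal random access driven by queue lengths is known when stations sense the channel and remember its state [8, 9]. Our use of collisions as signals that a station notices only in its own queue is in the spirit of [6]. Maintaining information at each scale by a mechanism at the scale below is reminiscent of Gács's reliable cellular automata [10].

### 1.2 Organization of this paper

Section 2 defines the model. Section 3 constructs and analyses the main protocol. Section 4 proves the limitations and determines the throughput of monotone rules. Open questions are in Appendix A.

## 2 Model

There are $n\ge2$ stations, named $1,\dots,n$, and time consists of globally numbered rounds. Each station has a FIFO queue, which is initially empty unless stated otherwise. If exactly one station transmits in a round, it *succeeds* and its first packet leaves. New packets are added at the end of the round.

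**Channel restraint.** A protocol has *restraint* $k$ if at most $k$ stations transmit or listen in every round of every execution. Reading one's own queue length does not count. Remark 3.8 treats the stricter convention of [1], in which only a timer can wake a station.

**Packets arrival.** A $(\rho,b)$-adversary injects at most $\rho L+b$ packets in any $L$ consecutive rounds, into stations of its choice.

**Protocol families.** A *queue-based* protocol consists of functions $f_i(t,q)\in\{0,1\}$ with $f_i(t,0)=0$. Station $i$ transmits in round $t$ exactly when $f_i(t,q_i)=1$, where $q_i$ is its queue length at the start of that round. No station listens. A *threshold* protocol is one in which every $f_i(t,q)$ is nondecreasing in $q$.

**Protocol quality measures.** A protocol is *stable* if its queues are bounded uniformly over all rounds and executions. The *throughput* of a family at restraint $k$ is the supremum of those $\rho$ such that, for every $b$, some protocol in the family is stable and has restraint $k$ against the $(\rho,b)$-adversary. The protocol may depend on $\rho$ and $b$.

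## 3 Queue-based protocol

### 3.1 Parking protocol

**High level description.** A collision has the same effect on a queue as a success followed by an injection. Since $\rho<1$, the adversary cannot keep up this disguise for long. A station that transmits alone for many rounds must lose packets, and one that always collides cannot. So a station can receive a bit through a long series of collisions and store it in its queue length modulo a large number $M$.

Injections corrupt this bit, so the stations must keep removing them. That is itself a contention resolution problem, which we solve recursively at a smaller scale. The recursion alternates two steps.

- *Extension* turns an efficient routine for $m$ stations into an inefficient but stable one for $m+1$. When the total backlog is near its maximum, the new station can estimate the backlog of the others from its own, and so use the rounds they leave idle.
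- *Boosting* makes a stable routine slightly more efficient. All stations but one are parked just above multiples of $M$. The remaining station uses the channel alone for a period too short for the adversary to dislodge the others.

**Technical description.** Fix $\rho<1$ and $b$, and put
$$\varepsilon=\frac1{\lceil 2/(1-\rho)\rceil},\qquad T_0=\Big\lceil\frac{b+1}{\varepsilon}\Big\rceil .$$
We use the following fact throughout:
$$\text{for } L\ge T_0,\text{ any interval of at most } L \text{ rounds receives at most }(1-\varepsilon)L\text{ packets.}\tag{1}$$
Our constants are
$$\theta_0=\frac{\varepsilon}{48n},\qquad \varphi=\frac{\theta_0\varepsilon}{2n},\qquad \delta=\frac{\varepsilon^2\varphi}{192},\qquad Z=\frac{20\,(8/\varepsilon)^n}{\varphi\delta}.$$
Here $1/\varphi$ is an integer and $Z$ is an even integer.

A *routine* of length $T\ge T_0$ for a set $G$ of stations is a queue-based rule for $T$ rounds. In a *run* of the routine, the initial queues are arbitrary, injections obey the $(\rho,b)$ constraint, and no outside station interferes. A station is *heavy* in a run if it starts with at least $4T$ packets.

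**Definition 3.1.** A routine has *yield* $\theta\in(0,1]$ if the following hold in every run, where $J$ is the number of packets injected into $G$.

- **(Y0)** At most two stations transmit in each round.
- **(Y1)** If some station is heavy, the sum of the queues falls by at least $\theta(T-J)$.
- **(Y2)** The queue of every heavy station falls by at least $\varphi T$.

By (Y1), a run with a heavy station contains at least $\theta T$ successes. After renaming, a routine for $m$ stations can be used by any $m$ stations.

Given a modulus $M$, a queue $q$ has *residue* $q\bmod M$ and *quotient* $\lfloor q/M\rfloor$. It *wraps* when its quotient increases. To *call* a routine on the residues means that each station applies its rule to its residue in place of $q$. If no queue wraps, the residues evolve as in a run. We also call routines on $(q-F)^+=\max\{q-F,0\}$, where each station's value $F\ge0$ is fixed during the call. These numbers evolve as in a run with some injections omitted.

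Each of the three constructions below uses a routine $R$ of length $T$ for a set $G$ of $m$ stations. The letters $M,N,P$ are local to each construction.

**Sweep.** Let $M\ge Z^2T$, and let $A$ be a multiple of $T$. A *sweep of depth $A$* consists of a *clearing* of $ZT$ rounds, followed by $A/(\varphi T)$ calls of $R$ on the residues. It lasts $ZT+A/\varphi$ rounds.

For the clearing, number the stations $1,\dots,m$ and put $u_i=(8/\varepsilon)^{m-i}T$. The stations take one turn each, in this order. The turn of $i$ lasts $8u_i/\varepsilon$ rounds. During it, $i$ transmits exactly when its residue is at least $M-4u_i$, and the others are silent. The turns take at most $2(8/\varepsilon)^nT\le ZT$ rounds, and idle rounds are added before them to make the length exactly $ZT$.

**Extension.** Let $m<n$. Put
$$K=8n/\varepsilon,\qquad P=KT,\qquad H_j=Z^jT\ \ (1\le j\le K),\qquad M=Z^{K+1}T,\qquad N=Z^{K+3}.$$
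The new routine, for $m+1$ stations, has two halves. In each half one station is called $z$ and the others form $G$. The two halves use different stations as $z$.

A half begins with a sweep of $G$ of depth $M$, during which $z$ is silent. Then come cycles $s=0,\dots,N-1$, each consisting of $K$ calls of $R$. The *floors* in cycle $s$ are the numbers
$$F_s(a)=\max\{aM-sT,\ aM/2\},\qquad a=0,1,2,\dots$$
They are at least $M/2$ apart, and each is lowered by at most $T$ at the end of a cycle. The *excess* $e_i$ of $i\in G$ is $q_i$ minus the highest floor not above $q_i$. In call $j$ of a cycle:

- the stations of $G$ call $R$ on $(e_i-H_j)^+$;
- station $z$ transmits exactly when its residue exceeds $M-H_j/2$.

**Boosting.** Put
$$\ell=Z^2T,\qquad \tau=Z^3T,\qquad M=Z^5T,\qquad N=Z^4,\qquad P=\ell+\tau+ZT+4\tau/\varphi .$$
Note that $4\tau<P\le6\tau/\varphi\le M/Z$. The new routine for $G$ has one *phase* for each $d\in G$. The phase of $d$ begins with a sweep of depth $M$, followed by cycles $s=0,\dots,N-1$ of length $P$. Each cycle has a *candidate*, chosen by rotating through $G$, and three parts.

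1. *Probe* ($\ell$ rounds). The candidate transmits whenever it has a packet. Any other station transmits exactly when
$$\text{its residue exceeds }2\ell,\quad\text{or it is }d\text{ and }q_d>2M+(2s+1)P.\tag{2}$$
2. *Free period* ($\tau$ rounds). A station transmits exactly when its residue exceeds $2\tau$.
3. A sweep of depth $4\tau$.

Every decision above depends only on the station's name, the round and its current queue length.

### 3.2 Analysis and bounds

**Lemma 3.1.** *Suppose $R$ satisfies (Y0) and (Y2). Then the following hold in a sweep of depth $A$, from any initial queues.*

1. *At most two stations transmit per round, and a station with residue $0$ is silent.*
2. *No quotient changes during the calls, so each call is a run.*
3. *A station that begins the calls with residue $r$ ends them with residue at most $\max\{r-A,5T\}$.*

*Proof.* Consider the residue of $i$ at the start of each round of its turn and at the end of the turn. Suppose it is at least $M-4u_i$ at all these moments. One round changes a queue by at most $T$, so the queue stays in a single interval of length $4u_i$. But $i$ succeeds in every round, so by (1) its queue falls by at least $8u_i$. This is a contradiction.

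Take the last of these moments at which the residue is below $M-4u_i$. Afterwards $i$ succeeds in all rounds of its turn but at most one, so it gains at most $b+1\le u_i$ packets. The later turns last at most $2u_i$ rounds in total. Hence the clearing ends with every residue at most $M-T$.

If all residues are at most $M-T$ at the start of a call, no queue wraps in it. A residue of at least $4T$ then falls by at least $\varphi T$, and a smaller one ends below $5T\le M-T$. The lemma follows by induction on the calls. ∎

**Lemma 3.2.** *If $R$ has yield at least $1-\varepsilon/8$, then its extension has yield $\theta_0$ and length at most $Z^{K+4}T$.*

*Proof.* Consider one half. Let $x$ be the residue of $z$, and let $y=\sum_{i\in G}e_i$. We claim that before every cycle, and after the last,
$$y\le M/4\qquad\text{and}\qquad x+y\le M+P.\tag{3}$$
After the sweep $y\le5nT\le P$, so (3) holds initially.

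Suppose a cycle starts with values $x_0,y_0$ satisfying (3). Injections add at most $(1-\varepsilon)P$, and lowering the floors adds at most $nT=\varepsilon P/8$. So neither $y$ nor $x+y$ grows by more than $P$. In particular, no station of $G$ reaches the next floor. None drops below its own floor either, since it is silent there.

*Restraint.* If $z$ transmits in a round of call $j$, then $x>M-H_j/2$. Hence $y<H_j/2+2P\le H_j$, and all of $G$ is silent. Thus $z$ never collides, every call is a run, and (Y0) holds.

*Preserving (3).* Each of the following conditions guarantees at least $(1-\varepsilon/8)T$ successes in call $j$.

- **(a)** $y_0\ge2nH_j$. Some station of $G$ then begins the call with $e_i-H_j\ge H_j-P\ge4T$, so it is heavy.
- **(b)** $y_0\le H_j/4$, $x_0+y_0>M$, and $z$ does not wrap in this cycle. Then $x>M-H_j/4-P\ge M-H_j/2$ throughout, so $z$ succeeds in every round of the call.

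If all calls but at most one have this many successes, the cycle has at least $(1-\varepsilon/8)(K-1)T\ge(1-\varepsilon/4)P$ successes. This exceeds what injections and lowering add.

If $y_0\ge2nH_K$, then (a) applies to every call and $y$ falls. Otherwise $y$ ends below $2nH_K+P\le M/4$. This preserves the first inequality in (3).

The second is immediate if $x_0+y_0\le M$, or if $z$ wraps, since wrapping subtracts $M$ from $x$. In the remaining case, (a) or (b) applies to call $j$ unless $y_0\in(H_j/4,\,2nH_j)$. These intervals are disjoint because $Z\ge8n$. So at most one call is exceptional, and $x+y$ falls. This proves (3).

*Station $z$ wraps at most once during the cycles.* A cycle with $x_0\le M-P$ contains no wrap, and we claim that it ends with $x\le M-P$. This is clear if $x_0\le M-2P$. Otherwise $x>M-3P\ge M-H_1/2$ throughout, so $z$ always succeeds and $x$ falls. Finally, a cycle containing a wrap ends with $x<P$. So $z$ gains fewer than $2M$ packets over all cycles.

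*Yield.* The sweep lasts at most $ZM$ rounds, and $NT=Z^2M$. The new length is therefore
$$T'\le2(ZM+NP)\le3KNT\le Z^{K+4}T.$$
Every station gains at most $2ZM$ packets in each half.

A heavy station holds at least $3T'$ packets throughout and belongs to $G$ in at least one half. There its initial floor satisfies $aM\ge2NT$, so this floor is lowered by $NT$ in total. By (3), the station's queue falls by at least $NT-2ZM$ in that half. Over the whole routine, both its queue and the sum of all queues fall by at least
$$NT-4nZM\ge NT/2\ge T'/(6K)=\theta_0T'.$$
This gives (Y1) and (Y2). ∎

The next three lemmas concern boosting. In them, $R$ has yield $\theta$ with $\theta_0\le\theta\le1-\varepsilon/8$.

**Lemma 3.3.** *At most two stations transmit in each round of a probe, and at most one in each round of a free period.*

*Proof.* In the phase of $d$, call a station *parked* at the start of cycle $s$ if its residue is at most $5T$ and, in case it is $d$, also $q_d\le2M+2sP$. We show by induction that at most one station is not parked. For $s=0$ this follows from Lemma 3.1.

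Call a station *quiet* in a cycle if it fails (2) at the start of some round of the probe, and for the rest of the probe its queue never drops below its value at that moment. A quiet station ends the probe with residue at most $3\ell$. It is silent in the free period, because $3\ell+\tau\le2\tau$. It begins the calls with residue at most $2\tau+ZT\le4\tau$, and so ends them with residue at most $5T$. If it is $d$, it also ends the cycle with $q_d\le2M+(2s+2)P$. Thus a quiet station is parked at the start of the next cycle.

A non-candidate that fails (2) in some round is quiet. Indeed, its rule is fixed during the probe and its queue decreases in unit steps, so it cannot pass below a value at which it is silent. A parked non-candidate fails (2) throughout the probe. Hence only the candidate and the unparked station can transmit in the probe.

If all non-candidates are quiet, the induction step is complete. Otherwise the unparked station is a non-candidate and transmits in every round of the probe. The candidate is then parked and never succeeds, so it is quiet. In both cases, all stations but at most one are quiet. ∎

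By Lemma 3.1, every residue is at most $M-4\tau$ at the start of a cycle. At most $2\tau$ rounds of the cycle precede its calls. Consequently,
$$\text{no quotient exceeds, during a cycle, its value at the start of that cycle.}\tag{4}$$

Call a cycle *good* if some residue is at least $2P$ at its start, and *bad* otherwise. By (4), that residue stays at least $P$ throughout a good cycle. Therefore every round of its free period is a success, and each of its calls has a heavy station.

**Lemma 3.4.** *Let $B=6/\varphi+n$. If some station $h$ holds at least $M$ packets throughout a phase, then the phase has at most $2BN/Z$ bad cycles.*

*Proof.* We first show that among any $B$ consecutive cycles beginning with a bad one, some cycle ends with a station having a smaller quotient than at its start.

Suppose not. By (4), the quotients are the same at all boundaries of these cycles. Each cycle then takes a residue $r$ to at most $\max\{r+2\tau-4\tau,\,5T\}$. All residues start below $2P\le12\tau/\varphi$. So they are all at most $5T$ at the start of each of the last $n$ cycles.

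Among these $n$ cycles, choose one whose candidate is $d$ if $d$ has positive quotient, and one whose candidate is $h$ otherwise. All non-candidates are parked, so they are silent in the probe and the free period. The candidate starts with between $U$ and $U+5T$ packets, where $U$ is a positive multiple of $M$. It succeeds throughout the probe, which it ends with between $U-\ell$ and $U+5T-\varepsilon\ell$ packets.

In the free period, as long as its queue is below $U$, its residue is at least $M-\ell-\tau>2\tau$. It therefore keeps succeeding and gains at most $b\le T$. It gains at most $ZT$ in the clearing. Since $6T+ZT<\varepsilon\ell$, it begins the calls below $U$, and by Lemma 3.1 it ends them below $U$. This is a contradiction.

A station whose quotient has fallen ends that cycle with residue at least $M-P$. Since $M\ge ZP$, the next $Z-2$ cycles are good, unless the phase ends first. Hence the number of bad cycles is at most $B\big(N/(Z-2)+1\big)\le2BN/Z$. ∎

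**Lemma 3.5.** *The boosted routine has yield $\theta+\delta$ and length at most $Z^9T$.*

*Proof.* Let $S$ be the length of a phase. Its initial sweep lasts at most $ZM$ rounds, and $S\ge N\tau=Z^2M$. The new length is $T'=mS\le Z^9T$. Property (Y0) follows from Lemmas 3.1 and 3.3. A heavy station holds at least $3T'\ge3S$ packets throughout, so if there is one, Lemma 3.4 applies to every phase.

*(Y1).* For an interval $I$ of at least $T_0$ rounds, let $\sigma(I)$ be its length minus the number of packets injected in it. Let $\Delta(I)$ be the fall in the sum of the queues. Both quantities are additive, and $\sigma(I)\ge\varepsilon|I|$. Split a phase into intervals of three kinds.

- For a call in a good cycle, $\Delta\ge\theta\sigma$.
- For the free period of a good cycle, $\Delta=\sigma\ge\theta\sigma+\varepsilon^2\tau/8$.
- For the initial sweep, a bad cycle, or the probe or clearing of a good cycle, $\Delta\ge\sigma-|I|\ge\theta\sigma-|I|$.

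Intervals of the third kind have total length at most
$$\frac SZ+\frac{2BS}Z+\frac{2S}Z\le\frac{17S}{\varphi Z}\le\delta S.$$
Good cycles cover at least $S/2$ rounds, so their free periods cover at least $\varphi S/12$ rounds. Over the phase,
$$\Delta\ \ge\ \theta\sigma+\frac{\varepsilon^2\varphi S}{96}-\delta S\ =\ \theta\sigma+\delta S\ \ge\ (\theta+\delta)\sigma .$$
Summing over the phases gives (Y1).

*(Y2).* Let $d$ be heavy. In its own phase $q_d\ge3S>2M+2NP$, so $d$ transmits in every round of every probe, and no other station succeeds there. Outside the probes, stations with residue $0$ are silent. Hence each other station loses fewer than $M$ packets net in this phase. The sum of the queues falls by at least $\theta_0\varepsilon S=2n\varphi S$, so $q_d$ falls by at least $2n\varphi S-nM$.

In any other phase, $d$ gains at most $ZT+5T\le M$ in the initial sweep and, by (4), less than $M$ afterwards. Altogether $q_d$ falls by at least $2n\varphi S-3nM\ge n\varphi S\ge\varphi T'$. ∎

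**Theorem 3.6.** *For all $n$, $\rho<1$ and $b$ there is an explicit queue-based protocol with restraint $2$ that is stable against the $(\rho,b)$-adversary. Every queue holds at most $8T$ packets, and every packet waits at most $16T^2$ rounds, where*
$$T\le(b+1)\cdot2^{O(n^4\varepsilon^{-4}\log(1/\varepsilon))},\qquad \varepsilon=\Theta(1-\rho).$$
*From arbitrary initial queues, the restraint holds at once and the queue bound holds after finitely many rounds.*

*Proof.* A single station that transmits whenever it can, for $T_0$ rounds, is a routine of yield $1$. Given a routine of yield at least $1-\varepsilon/8$ for $m<n$ stations, apply Lemma 3.2 once and then Lemma 3.5 at most $1/\delta$ times. The result is a routine of yield at least $1-\varepsilon/8$ for $m+1$ stations. We thus obtain a routine for all $n$ stations whose length satisfies
$$ZT_0\le T\le Z^{n(K+4+9/\delta)}\,T_0 .$$
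This is the stated bound on $T$.

The protocol repeats a *period* consisting of this routine followed by $n$ rounds of round-robin. These $n$ rounds receive at most $nT_0\le\varphi T/2$ packets. So in each period, a queue of at least $4T$ packets falls by at least $\varphi T/2$, and a smaller one ends below $6T-\varphi T/2$. A period lasts at most $2T$ rounds, which gives the claims on queues. It also contains an exclusive round for each station, which gives the bound on waiting time. The restraint is (Y0). ∎

The protocol recovers from any state, and its period is only linear in $b$. It therefore also handles random arrivals with unbounded bursts.

**Corollary 3.7.** *Suppose the numbers of packets injected in different rounds are i.i.d., with a given distribution of mean $\lambda<1$ that has a finite exponential moment. The packets may be placed arbitrarily. For every $\eta>0$ there is a queue-based protocol with bounded expected queues such that, in each round, more than two stations transmit with probability at most $\eta$.*

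*Proof.* Fix $\rho\in(\lambda,1)$ and use Theorem 3.6 with a large $b$. Call a period *irregular* if the injections within it violate the $(\rho,b)$ constraint. By Chernoff's bound, this has probability $p\le(2T)^2e^{-cb}$, where $c>0$ does not depend on $b$. For fixed $n$ and $\rho$ we have $T=O(b)$, so $p\to0$ as $b\to\infty$. The restraint holds in every regular period.

Let $X=-\varphi T/2$ for a regular period, and let $X$ be the number of injected packets for an irregular one. These variables are i.i.d. with finite variance. By Cauchy–Schwarz,
$$\mathbb EX\le-(1-p)\varphi T/2+O(T\sqrt p),$$
which is negative for large $b$.

Over one period, $w=(q_i-6T)^+$ becomes at most $(w+X)^+$. Kingman's inequality [11] states that the recursion $w\mapsto(w+X)^+$, started at $0$ with such increments, has mean at most $\operatorname{Var}X/(2|\mathbb EX|)$ at every step. This bounds the expected queues. ∎

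**Remark 3.8 (timers).** Stability with restraint $2$ persists if a station must be switched on even to read its queue, and can be woken only by a timer. Use frames of $n+L$ rounds. Station $i$ wakes in round $i$ of a frame and evaluates its rule on the frame number and $\lfloor q_i/L\rfloor$. If the result is $1$, it sets its timer so as to transmit in the last $L$ rounds of the frame. Otherwise it sleeps until its round in the next frame.

With frames as rounds, the observed values $\lfloor q_i/L\rfloor$ evolve as queues under a $(\rho(1+n/L),\,b+2n)$-adversary. For large $L$ this rate is below $1$, and Theorem 3.6 applies.

## 4 Threshold protocols

The Parking protocol is far from monotone: receiving a packet can make a station fall silent. We now show that this is unavoidable for small $k$. Throughout, $1\le k<n$ and $\gamma=k(k+1)/n$.

### 4.1 Limitations of protocols with restraint $k$

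**Theorem 4.1.** *Suppose a deterministic protocol is stable and has restraint $k$ against the $(\rho,b)$-adversary, where $b\ge k+1$.*

1. *If it is a threshold protocol, then $\rho\le\gamma$.*
2. *If $k=1$, then $\rho\le2/n$, even if stations have memory, listen and send control bits.*
3. *If it is queue-based and has restraint $k$ for every burstiness, then $\rho\le k/n$.*

*Proof.* For $\lambda\le\rho$, let $E_i$ be the execution in which station $i$ receives $\lfloor\lambda t\rfloor$ packets in the first $t$ rounds and the others receive none. By stability, $i$ transmits at least $\lambda t-O(1)$ times in the first $t$ rounds of $E_i$. Suppose that in each round after the first, at most $k$ stations $i$ transmit in their own executions $E_i$. Counting transmissions, as in [1], then gives $\lambda\le k/n$. We verify this supposition in each case.

For parts 1 and 2, take $\lambda=\rho/(k+1)$. The adversary can combine the injections of any $k+1$ executions $E_i$. It suffices to show that each of these $k+1$ stations transmits in the combined execution whenever it does in its own.

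In part 1, the queue of $i$ in the combined execution is always at least its queue in $E_i$. Indeed, their difference falls by at most one per round. It cannot fall when it is zero, because the decisions then agree and every transmission in $E_i$ succeeds. Monotonicity now gives the claim.

In part 2, a station is alone whenever it accesses the channel. Its observations, and hence its actions, depend only on its own injections.

For part 3, take $\lambda=\rho$. Suppose that for some $t\ge2$ there are $k+1$ stations $i$ and values $q_i$ with $f_i(t,q_i)=1$. A single large burst in round $t-1$ creates these queues from empty ones, and the restraint fails in round $t$. ∎

### 4.2 Algorithm

Thresholds on queue lengths were used on the unrestrained channel in [7]. To obey a restraint, we choose them so that any $k+1$ of them add up to at least the largest possible backlog.

We first define a random vector $\vartheta\in(0,\infty]^n$. All variables $U,U_i$ below are independent and uniform on $(0,1)$.

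For $k=1$, choose a uniformly random pair of stations. Give them the values $U$ and $1-U$, and give the others $\infty$. Put $p=2/n$.

For $k\ge2$ and $\gamma<1/5$, put $p=\gamma(1-5\gamma)$ and use two branches.

- With probability $1-4\gamma$, choose a uniformly random set of $k$ stations. Its members get $\vartheta_i=U_i/(k+1)$, and the others get $\infty$.
- With probability $4\gamma$, every station gets $\vartheta_i=\max\{2U_i,\,1/(k+1)\}$.

In all cases, any $k+1$ coordinates have sum at least $1$.

Given $\rho<p$, choose an integer $g$ such that
$$p':=p\big(1-(3n+1)/g\big)-1/g>\rho .$$
Round the finite coordinates of $\vartheta$ up to multiples of $1/g$. Only finitely many vectors can result. So for every large $P$ there is a list of $P$ of them whose empirical distribution is within total variation distance $1/g$ of the distribution of the rounded vector. Fix such a list with $p'P\ge\rho P+b$, and put $Q=gP$.

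The protocol goes through the list cyclically, using one vector per round. Station $i$ transmits exactly when $q_i/Q$ exceeds its coordinate.

### 4.3 Protocol analysis

**Theorem 4.2.** *For every $\rho<p$ and every $b$, this threshold protocol is stable and has restraint $k$ against the $(\rho,b)$-adversary.*

*Proof.* Let $0\le u_i\le v_i$ with $\sum_i v_i\le1$. Let $A_i$ be the event that $\vartheta_i<u_i$ and $\vartheta_j\ge v_j$ for all $j\ne i$. These events are disjoint. We claim that $\Pr[A_i]\ge pu_i$.

For $k=1$, we have $\vartheta_i<u_i$ with probability $2u_i/n$. The other finite coordinate then satisfies $\vartheta_j>1-u_i\ge v_j$.

For $k\ge2$ and $u_i\le1/(k+1)$, use the first branch. There $\vartheta_i<u_i$ has probability $\gamma u_i$, and given this, $\vartheta_j<v_j$ has probability at most $\gamma v_j$. Hence $\Pr[A_i]\ge(1-4\gamma)(1-\gamma)\gamma u_i\ge pu_i$. For $u_i>1/(k+1)$, the second branch gives $\Pr[A_i]\ge4\gamma\cdot\frac{u_i}2\cdot\frac12\ge pu_i$. This proves the claim.

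We show by induction that the total backlog is at most $Q-nP$ at the start of each pass through the list. A pass receives at most $\rho P+b\le P$ packets, so we may assume that it starts with backlog above $Q-(n+1)P$. Using the queues at its start, set
$$u_i=(q_i-2P)^+/Q,\qquad v_i=(q_i+P)/Q .$$
Then $\sum v_i\le1$ and $\sum u_i\ge1-(3n+1)/g$.

During the pass, each queue changes by at most $P$, and rounding raises each threshold by at most $P$ packets. So every vector in $A_i$, once rounded, makes $i$ the only transmitter. The pass therefore has at least $p'P\ge\rho P+b$ successes, and the backlog does not grow.

Thus the backlog never exceeds $Q$. Any $k+1$ simultaneous transmitters would together hold more than $Q$ packets, so the restraint holds. ∎

**Corollary 4.3.** *At restraint $1$, the throughput of deterministic protocols is exactly $2/n$, and threshold protocols already have this throughput. At restraint $k$, threshold protocols have throughput $\Theta(\min\{1,k^2/n\})$. For $k=o(\sqrt n)$ it is $(1-o(1))\,k(k+1)/n$.*

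*Proof.* If $k=1$ or $\gamma\le1/10$, combine Theorems 4.1 and 4.2. Otherwise we need only a constant lower bound. If $n<20$, use $2/n>1/10$. If $n\ge20$, use the protocol for the largest $k'$ with $k'(k'+1)/n\le1/10$. This ratio exceeds $1/30$, so the throughput is at least $1/60$. ∎

## A Conclusions and discussions

With a global clock and known traffic bounds, stations that see only their own queue lengths can sustain every rate below $1$ with two simultaneous transmitters. Monotone rules need restraint $\Omega(\sqrt n)$ even for a constant rate. In the Parking protocol, the second transmitter serves only to create the collisions in the probes. These collisions are what raises the throughput from $2/n$ to $1$.

We do not know whether the large queues of our construction are necessary. For a fixed $\rho<1$, can a queue-based protocol with constant restraint keep its queues polynomial in $n$ and $b$? It is also open whether a single protocol, given $b$ but not $\rho$, can handle all rates below $1$.
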